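\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,palatino}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\textbf{Theorem}}
\def\bib{\vskip8pt\par\noindent\hangindent=1 true cm\hangafter=1}
\def\real{{\mathbb R}}
\def\rA{{\mathrm A}}
\def\rB{{\mathrm B}}
\def\ee{{\mathrm e}}
\def\half{{\textstyle\frac12}}
\def\tr{\mathop{\rm tr}}
\def\diag{\mathop{\rm diag}\nolimits}
\def\vech{\mathop{\rm vech}}
\def\vecof{\mathop{\rm vec}}
\def\Var{\mathop{\rm Var}}
\def\convdist{\stackrel{\mathcal D}{\longrightarrow}}
\def\At{\widetilde A}
\def\Bt{\widetilde B}
\def\Vt{\widetilde V}
\def\hhat{\widehat h}
\begin{document}

\centerline{\Large\bf A Short Proof of Precise Generalized Linear Mixed}
\vskip1mm
\centerline{\Large\bf Model Asymptotics with Estimated Dispersion}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip6mm
\centerline{\large\bf Abstract}
\vskip2mm

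We give a short, self-contained proof of the theorem of Bhaskaran and Wand on joint asymptotic
normality of the fixed effects, covariance and dispersion estimators in a generalized linear mixed
model. We first show that only Gaussian responses can satisfy the assumptions of the theorem. One
exact identity and one moment bound for the likelihood ratio then give the result for the global
maximizer, with no differentiation of the likelihood. A separate argument, also free of Laplace
approximation, gives the corresponding limit for Gamma and Inverse Gaussian responses with the
logarithmic link, under stronger side conditions.

\section{Introduction}

We reprove Theorem 1 of Bhaskaran \& Wand (2023), which gives the joint limiting distribution of all
maximum likelihood estimators in a two-level generalized linear mixed model when the number of groups
and the group sizes diverge. The original proof approximates each block of the Fisher information
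using the higher order Laplace formula of Miyata (2004) and a three-term expansion of the
within-group maximizers. It then inverts the result and compares matrix square roots. For the largest
block, and for the passage from the information matrix to the estimators, it relies on Appendix A
of Jiang \textit{et al.} (2022).

None of these steps is needed. The theorem is stated for Gaussian, Gamma and Inverse Gaussian
responses, but its moment assumption always fails for the last two. In the Gaussian case a linear
change of coordinates makes the data standard normal under the true parameter. A Gaussian integral
and a union bound then confine the maximizer to a neighborhood of the truth. On that neighborhood an
exact identity shows that the log-likelihood is quadratic up to a small relative error.

The closest other work concerns random intercepts. Lyu \& Welsh (2022) treat the linear case, without
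normality, by computing the scores and their derivatives and bounding remainders uniformly.
Gao \textit{et al.} (2026) treat the generalized case by Laplace expansion. Both prove that some
solution of the likelihood equations is asymptotically normal. Maestrini \textit{et al.} (2024) carry
the expansions of Jiang \textit{et al.} (2022) one term further. Our argument avoids the score and
Hessian calculations that are used even in the linear case, and it covers random slopes and
the global maximizer.

The general devices that we use are classical. Localizing an estimator through square roots of
likelihood ratios and a covering goes back to Le Cam (1973) and Ibragimov \& Has'minskii (1981).
Ekvall \& Jones (2020) use coverings to prove consistency in mixed models. Our logarithmic link
argument passes from complete to observed data by conditional expectation, as in Louis (1982) and
Le Cam \& Yang (1988), and uses the usual projection that defines an efficient score. It is well
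known that the canonical Gamma link restricts the linear predictor (McCullagh \& Nelder, 1989,
Chapter 8), although we have not seen the consequence for this theorem recorded.

Section \ref{sec:model} sets out the model and Section \ref{sec:main} states the theorem.
Section \ref{sec:log} gives the logarithmic link version. Both proofs are in the supplement that
follows the references.

\section{Model Description and Maximum Likelihood Estimation}\label{sec:model}

The responses have densities
\begin{equation}
p(y;\eta,\phi)=\exp[\{y\eta-b(\eta)+c(y)\}/\phi-d(\phi)-e(y)],\qquad\phi>0.
\label{eq:dens}
\end{equation}
As in Section 2 of Bhaskaran \& Wand (2023), the family is one of the three in Table \ref{tab:fam}.

\begin{table}[!h]
\centering
\begin{tabular}{lccccc}
\hline\\[-2ex]
family & $b(\eta)$ & $c(y)$ & $d(\phi)$ & $e(y)$ & support\\
\hline\\[-2ex]
Gaussian & $\half\eta^2$ & $-\half y^2$ & $\half\log\phi$ & $\half\log(2\pi)$ & $\real$\\[1ex]
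Gamma & $-\log(-\eta)$ & $\log y$ & $\log\{\phi^{1/\phi}\Gamma(1/\phi)\}$ & $\log y$ & $y>0$\\[1ex]
Inverse Gaussian & $-(-2\eta)^{1/2}$ & $-1/(2y)$ & $\half\log\phi$ & $\half\log(2\pi y^3)$ & $y>0$\\[0.5ex]
\hline
\end{tabular}
\caption{\textit{The three response families.}}
\label{tab:fam}
\end{table}

There are $m$ groups, of sizes $n_1,\ldots,n_m$. The predictors $X_{ij}=(X_{\rA ij}^T,X_{\rB ij}^T)^T$
are independent copies of $X=(X_\rA^T,X_\rB^T)^T\in\real^{d_\rA+d_\rB}$. The unobserved random effects
$U_i$ are independent copies of $U\sim N(0,\Sigma^0)$, with $\Sigma^0$ positive definite, and are
independent of the predictors. Given all of these, the responses $Y_{ij}$ are independent with
density (\ref{eq:dens}), dispersion $\phi^0$ and natural parameter
\begin{equation}
(\beta_\rA^0+U_i)^TX_{\rA ij}+(\beta_\rB^0)^TX_{\rB ij}.
\label{eq:lin}
\end{equation}
Write $\theta\equiv(\beta_\rA,\beta_\rB,\vech(\Sigma),\phi)$ and let $g$ be the $N(\beta_\rA,\Sigma)$
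density. Given the predictors, the log-likelihood is
$$
\ell(\theta)=\sum_{i=1}^m\log\int_{\real^{d_\rA}}g(v)\prod_{j=1}^{n_i}
p(Y_{ij};v^TX_{\rA ij}+\beta_\rB^TX_{\rB ij},\phi)\,dv.
$$
The estimator $\widehat\theta$ is any measurable choice of maximizer of $\ell$ over all $\beta_\rA$ and
$\beta_\rB$, all positive definite $\Sigma$ and all $\phi>0$.

\section{Main Result}\label{sec:main}

Put $N\equiv\sum_in_i$, $n\equiv N/m$ and $t^0\equiv(\beta_\rA^0+U)^TX_\rA+(\beta_\rB^0)^TX_\rB$. Define
\begin{equation}
\Omega\equiv E\{b''(t^0)XX^T\,|\,U\}\quad\mbox{and}\quad
\Lambda\equiv\big\{E\big(\Omega_{\rB\rB}-\Omega_{\rB\rA}\Omega_{\rA\rA}^{-1}\Omega_{\rA\rB}\big)\big\}^{-1},
\label{eq:Omega}
\end{equation}
where subscripts indicate blocks. Bhaskaran \& Wand (2023) write this Schur complement as the
inverse of the lower right block of $\Omega^{-1}$, so invertibility of $\Omega$ is part of the set-up.
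Let $D$ be the duplication matrix, for which $D\vech(M)=\vecof(M)$ when $M$ is symmetric and
$d_\rA\times d_\rA$, and let $D^+\equiv(D^TD)^{-1}D^T$. Their assumptions are:
\begin{itemize}
\item[(A1)] $m\to\infty$.
\item[(A2)] The group sizes diverge, that is, $\min_in_i\to\infty$. Each ratio $n_i/n$ has a limit
$C_i\in(0,\infty)$, and $n/m\to0$.
\item[(A3)] For all $\beta_\rA$, $\beta_\rB$ and positive definite $\Sigma$, with $U\sim N(0,\Sigma)$ and
$\eta=(\beta_\rA+U)^TX_\rA+\beta_\rB^TX_\rB$,
$$
E\left[\frac{E\big[\max(1,\|X\|)^8\max\{1,b''(\eta)\}^4\,\big|\,U\big]}
{\min\big\{1,\lambda_{\min}\big(E\{b''(\eta)X_\rA X_\rA^T\,|\,U\}\big)\big\}^2}\right]<\infty,
$$
where $\lambda_{\min}$ denotes the smallest eigenvalue.
\end{itemize}

\begin{theorem}[Bhaskaran \& Wand, 2023]\label{thm:main}
Under (A1)--(A3), a maximizer exists with probability tending to one and
\begin{equation}
\sqrt m\begin{bmatrix}\widehat\beta_\rA-\beta_\rA^0\\[0.5ex]
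\sqrt n(\widehat\beta_\rB-\beta_\rB^0)\\[0.5ex]
\vech(\widehat\Sigma-\Sigma^0)\\[0.5ex]
\sqrt n(\widehat\phi-\phi^0)\end{bmatrix}\convdist N(0,\mathcal V),
\label{eq:limit}
\end{equation}
where $\mathcal V$ is the block diagonal matrix
$$
\mathcal V\equiv\diag\left(\Sigma^0,\ \ \phi^0\Lambda,\ \ 2D^+(\Sigma^0\otimes\Sigma^0)D^{+T},\ \
\frac1{2d'(\phi^0)/\phi^0+d''(\phi^0)}\right).
$$
\end{theorem}

Section \ref{sec:proofOne} contains the proof. We add three remarks.
\begin{itemize}
\item[1.] Gaussian responses are not an added hypothesis: Section \ref{sec:reduce} deduces them from
(A3). For the other two families the model itself is undefined, since (\ref{eq:lin}) is positive with
positive probability and (\ref{eq:dens}) is then not a density. Any proof of Theorem \ref{thm:main}
therefore has the same scope as ours.
\item[2.] This obstruction can be invisible numerically. In the Gamma simulations of
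Bhaskaran \& Wand (2023), the mean of (\ref{eq:lin}) given the predictors is always at least $3.6$
standard deviations below zero.
\item[3.] For Gaussian responses the proof uses only $m\to\infty$, $\min_in_i\to\infty$,
$(\log n)/m\to0$ and that $E(XX^T)$ is finite and invertible. Thus two moments suffice in place of
eight, the $C_i$ play no part, and $n$ may be much larger than $m$.
\end{itemize}

\section{Logarithmic Link Extension}\label{sec:log}

In view of Remark 1, it is natural to ask for a version of (\ref{eq:limit}) that does apply to Gamma
and Inverse Gaussian responses. Let the natural parameter, in both the model and the likelihood, be
$k(t)$, where $t$ is the linear predictor and
$$
k(t)=t\ \ \mbox{(Gaussian)},\qquad k(t)=-\ee^{-t}\ \ \mbox{(Gamma)},\qquad
k(t)=-\half\ee^{-2t}\ \ \mbox{(Inverse Gaussian)}.
$$
The last two choices give the logarithmic link. In (\ref{eq:Omega}), replace $b''$ by
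$w(t)\equiv k'(t)^2b''(k(t))$, which equals $1$, $1$ and $\ee^{-t}$ respectively.

\begin{theorem}\label{thm:log}
Assume (A1) and (A2), with the $n_i/n$ uniformly bounded away from $0$ and $\infty$. Suppose that $X$
is bounded and $E(XX^T)$ is invertible. Let $\widehat\theta$ maximize $\ell$ over a compact subset
$\Theta$ of the parameter space having $\theta^0$ in its interior. Then (\ref{eq:limit}) holds for
each of the three families.
\end{theorem}

The proof, in Section \ref{sec:proofTwo}, treats the three families together. Since the last entry of
$\mathcal V$ does not involve the link, the dispersion parameter confidence intervals in Section 4 of
Bhaskaran \& Wand (2023) are asymptotically valid, unchanged, in this setting. We do not claim
Theorem \ref{thm:log} for unbounded predictors or unrestricted maximization.

\section*{References}

\bib Bhaskaran, A. \& Wand, M.P. (2023). Dispersion parameter extension of precise generalized linear
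mixed model asymptotics. \textit{Statistics and Probability Letters}, \textbf{193}, 109691. We cite
the version of August 2022, arXiv:2208.05301.

\bib Curtiss, J.H. (1942). A note on the theory of moment generating functions.
\textit{Annals of Mathematical Statistics}, \textbf{13}, 430--433.

\bib Ekvall, K.O. \& Jones, G.L. (2020). Consistent maximum likelihood estimation using subsets with
applications to multivariate mixed models. \textit{Annals of Statistics}, \textbf{48}, 932--952.

\bib Gao, Z., Mo, H. \& Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators
in generalized linear mixed models. arXiv:2609.13862.

\bib Ibragimov, I.A. \& Has'minskii, R.Z. (1981). \textit{Statistical Estimation: Asymptotic Theory.}
New York: Springer.

\bib Jiang, J., Wand, M.P. \& Bhaskaran, A. (2022). Usable and precise asymptotics for generalized
linear mixed model analysis and design. \textit{Journal of the Royal Statistical Society, Series B},
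\textbf{84}, 55--82.

\bib Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions.
\textit{Annals of Statistics}, \textbf{1}, 38--53.

\bib Le Cam, L. \& Yang, G.L. (1988). On the preservation of local asymptotic normality under
information loss. \textit{Annals of Statistics}, \textbf{16}, 483--520.

\bib Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm.
\textit{Journal of the Royal Statistical Society, Series B}, \textbf{44}, 226--233.

\bib Lyu, Z. \& Welsh, A.H. (2022). Increasing cluster size asymptotics for nested error regression
models. \textit{Journal of Statistical Planning and Inference}, \textbf{217}, 52--68.

\bib Maestrini, L., Bhaskaran, A. \& Wand, M.P. (2024). Second term improvement to generalized linear
mixed model asymptotics. \textit{Biometrika}, \textbf{111}, 1077--1084.

\bib Magnus, J.R. \& Neudecker, H. (1999). \textit{Matrix Differential Calculus with Applications in
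Statistics and Econometrics, Revised Edition.} Chichester: Wiley.

\bib McCullagh, P. \& Nelder, J.A. (1989). \textit{Generalized Linear Models, Second Edition.}
London: Chapman and Hall.

\bib Miyata, Y. (2004). Fully exponential Laplace approximations using asymptotic modes.
\textit{Journal of the American Statistical Association}, \textbf{99}, 1037--1049.

\vfill\eject
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\centerline{\Large Supplement for:}
\vskip3mm
\centerline{\Large\bf A Short Proof of Precise Generalized Linear Mixed}
\vskip1mm
\centerline{\Large\bf Model Asymptotics with Estimated Dispersion}

\section{Introduction}

Section \ref{sec:proofOne} is the whole proof of Theorem \ref{thm:main}. Section \ref{sec:proofTwo} is
needed only for Theorem \ref{thm:log}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofOne}

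We reduce to a standardized Gaussian model, localize the maximizer and then compare the
log-likelihood with a quadratic.

\subsection{Notation}

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms and $\le$ is the
positive semidefinite order. The constant $C$ may change from line to line and does not depend on the
sample sizes. Inequalities are asserted for large $m$. We write $\ell^0\equiv\ell(\theta^0)$.
If $y\sim N(0,I)$ and $M$ is symmetric then $\Var(a^Ty+y^TMy)=\|a\|^2+2\|M\|_F^2$ and, when $I-M$ is
positive definite,
\begin{equation}
E\exp(a^Ty+\half y^TMy)=\det(I-M)^{-1/2}\exp\{\half a^T(I-M)^{-1}a\}.
\label{eq:gauss}
\end{equation}

\subsection{Reduction to Gaussian Responses}\label{sec:reduce}

The denominator in (A3) is at most one, and it vanishes if $X_\rA=0$ almost surely. So (A3) implies
$$E\|X\|^8<\infty,\qquad E\{b''(\eta)^4\}<\infty\qquad\mbox{and}\qquad P(X_\rA\ne0)>0.$$
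Given $X$ with $X_\rA\ne0$, the variable $\eta$ is normal with positive variance, so its density is
bounded away from zero on $(-1,0)$. On this interval $b''(\eta)^4$ is $\eta^{-8}$ for the Gamma family
and $(2\eta)^{-6}$ for the Inverse Gaussian family, and neither is integrable. Hence (A3) fails for
both, whatever convention is adopted for $\eta\ge0$.

The family is therefore Gaussian, $\Omega=E(XX^T)$, and the last entry of $\mathcal V$ is $2(\phi^0)^2$.
Also, $(\log N)/m\to0$ by (A2).

\subsection{Standardization}

Replace $Y_{ij}$ by $\{Y_{ij}-(\beta_\rA^0)^TX_{\rA ij}-(\beta_\rB^0)^TX_{\rB ij}\}/\sqrt{\phi^0}$, and
then replace $X_{\rA ij}$ by $(\Sigma^0/\phi^0)^{1/2}X_{\rA ij}$ and $X_{\rB ij}$ by
$\Lambda^{1/2}X_{\rB ij}$. This gives a model of the same form with parameters
\begin{equation}
(\Sigma^0)^{-1/2}(\beta_\rA-\beta_\rA^0),\quad(\phi^0\Lambda)^{-1/2}(\beta_\rB-\beta_\rB^0),\quad
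(\Sigma^0)^{-1/2}\Sigma(\Sigma^0)^{-1/2},\quad\phi/\phi^0,
\label{eq:equiv}
\end{equation}
and maximizers transform in the same way. So we may take $\beta_\rA^0=0$, $\beta_\rB^0=0$,
$\Sigma^0=I$, $\phi^0=1$ and $\Lambda=I$.

Let $A_i$ and $B_i$ have rows $X_{\rA ij}^T$ and $X_{\rB ij}^T$. Given the predictors, the response
vector $Y_i$ of group $i$ is $N(A_i\beta_\rA+B_i\beta_\rB,\ \phi I+A_i\Sigma A_i^T)$. Multiply $Y_i$,
$A_i$ and $B_i$ on the left by $(I+A_iA_i^T)^{-1/2}$ to obtain $y_i$, $\At_i$ and $\Bt_i$. After
stacking the groups, the model is $y\sim N(\mu,S)$ with $S=I+G$, where $\mu$ and the block diagonal
matrix $G$ have blocks
\begin{equation}
\mu_i=\At_i\beta_\rA+\Bt_i\beta_\rB,\qquad G_i=(\phi-1)I+\At_i(\Sigma-\phi I)\At_i^T.
\label{eq:muG}
\end{equation}
Under the true parameter $y\sim N(0,I_N)$. Both $\mu$ and $G$ are \emph{linear} in
$$h=(h_1,h_2,h_3,h_4)\equiv\big(\sqrt m\,\beta_\rA,\ \sqrt N\beta_\rB,\ \sqrt m(\Sigma-\phi I),\ \sqrt N(\phi-1)\big).$$
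We give the space of such $h$ the inner product whose norm is
$|h|^2\equiv\|h_1\|^2+\|h_2\|^2+\half\|h_3\|_F^2+\half h_4^2$.

By the law of large numbers, the following limits hold in probability as $n_i\to\infty$:
\begin{align*}
R_i\equiv\At_i^T\At_i&=I-(I+A_i^TA_i)^{-1}\to I,\\
n_i^{-1/2}\At_i^T\Bt_i&=n_i^{-1/2}(I+A_i^TA_i)^{-1}A_i^TB_i\to0,\\
n_i^{-1}\Bt_i^T\Bt_i&=n_i^{-1}\{B_i^TB_i-B_i^TA_i(I+A_i^TA_i)^{-1}A_i^TB_i\}\to\Lambda^{-1}=I.
\end{align*}
Each matrix has norm at most $1+n_i^{-1}\sum_j\|X_{\rB ij}\|^2$, which is uniformly integrable, and its
distribution depends only on $n_i$. So the limits hold in $L^1$, uniformly in $i$. Average them with
the weights $1/m$, $\{n_i/(mN)\}^{1/2}$ and $n_i/N$ respectively, each set of which sums to at most
one. This gives, in probability,
\begin{equation}
\frac1m\sum_i\|R_i-I\|\to0,\quad\frac{\sum_i\At_i^T\Bt_i}{\sqrt{mN}}\to0,\quad
\frac{\sum_i\Bt_i^T\Bt_i}{N}\to I,\quad\frac{\sum_i\|A_i\|_F^2}{N^2}\to0,
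\label{eq:design}
\end{equation}
the last by Markov's inequality. Every subsequence has a further subsequence along which
(\ref{eq:design}) holds almost surely. By conditioning and dominated convergence, it therefore suffices
to prove the theorem for \emph{fixed} predictors satisfying (\ref{eq:design}).

Since $\|\At_i\|\le1$ and
$\|G\|_F^2=h_4^2+2h_4(mN)^{-1/2}\sum_i\tr(h_3R_i)+m^{-1}\sum_i\tr\{(h_3R_i)^2\}$, for each fixed $h$ we
now have
\begin{equation}
\|\mu\|^2\to\|h_1\|^2+\|h_2\|^2,\qquad\|G\|_F^2\to\|h_3\|_F^2+h_4^2,\qquad\|G\|\le2|h|/\sqrt m.
\label{eq:norms}
\end{equation}

\subsection{Localization of the Maximizer}

Put $\Gamma\equiv\Sigma/\phi$ and
$$
\rho\equiv\max\big\{|\log\phi|,\ \half\log(1+\half\|\Gamma-I\|)\big\},\qquad
L(\Gamma,\phi)\equiv\sup_{\beta_\rA,\beta_\rB}\ee^{(\ell-\ell^0)/2}.
$$
We show that, for every $\varepsilon>0$,
\begin{equation}
E\sup_{\rho\ge2\varepsilon}L(\Gamma,\phi)\to0.
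\label{eq:local}
\end{equation}

First fix $(\Gamma,\phi)$. By generalized least squares, the minimum of $(y-\mu)^TS^{-1}(y-\mu)$ over
the fixed effects is $y^TQy$, where $0\le Q\le S^{-1}$ and $S^{-1}-Q$ has rank at most $d_\rA+d_\rB$.
Hence $\det(I+S^{-1})\le(1+\|S^{-1}\|)^{d_\rA+d_\rB}\det(I+Q)$. The $i$th block of $S$ is at least
$\phi(I+A_iA_i^T)^{-1}$ and $\|A_i\|\le N$, so $\|S^{-1}\|\le\ee^\rho(1+N^2)$. Now (\ref{eq:gauss}) gives
$$
EL(\Gamma,\phi)=\det(S)^{-1/4}\det\{\half(I+Q)\}^{-1/2}
\le(N\ee^\rho)^C\prod_\lambda\cosh(\half\log\lambda)^{-1/2},
$$
where $\lambda$ runs over the eigenvalues of $S$.

By (\ref{eq:design}), at least $m/2$ groups have $R_i\ge\half I$. For each of them the block
$\phi\{I+\At_i(\Gamma-I)\At_i^T\}$ of $S$ has an eigenvalue with $|\log\lambda|\ge\rho$. Indeed, if
$|\log\phi|=\rho$ take $\lambda=\phi$, which is an eigenvalue because $n_i>d_\rA$. Otherwise take an
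eigenvalue $\lambda=\phi(1+x)$ with $|x|=\|R_i^{1/2}(\Gamma-I)R_i^{1/2}\|\ge\half\|\Gamma-I\|$, and note
that $|\log(1+x)|\ge\log(1+|x|)\ge2\rho$. Therefore
\begin{equation}
EL(\Gamma,\phi)\le(N\ee^\rho)^C\cosh(\rho/2)^{-m/4}.
\label{eq:point}
\end{equation}

Next consider the grid on which $\log\phi$ is a multiple of $N^{-1}$ and the entries of $\Gamma$ are
multiples of $N^{-3}$. It has at most $(N\ee^r)^C$ points with $\rho\le r$. Given any $(\Gamma,\phi)$,
round $\log\phi$ upwards, round the entries of $\Gamma$ and add $d_\rA N^{-3}I$. The resulting grid
point $(\Gamma',\phi')$ has $0\le\Gamma'-\Gamma\le2d_\rA N^{-3}I$ and $|\rho'-\rho|\le C/N$. Because
$Y_i$ has covariance $\phi(I+A_i\Gamma A_i^T)$ and $\|A_i\|\le N$, it also has $S\le S'\le\ee^{C/N}S$.
So rounding does not increase the quadratic form in the likelihood and raises $\log\det S$ by at
most $C$, whence $L(\Gamma,\phi)\le CL(\Gamma',\phi')$.

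Sum (\ref{eq:point}) over the grid points with $j\varepsilon\le\rho<(j+1)\varepsilon$, $j\ge1$, and use
$\cosh(jx)\ge\cosh(x)^j$. The left-hand side of (\ref{eq:local}) is then at most
$$\sum_{j\ge1}\big(N\ee^{(j+1)\varepsilon}\big)^C\cosh(\varepsilon/2)^{-jm/4}.$$
This geometric series tends to zero because $\log N=o(m)$, which proves (\ref{eq:local}).

By Markov's inequality, with probability tending to one, $\ell<\ell^0$ throughout
$\{\rho\ge2\varepsilon\}$. For small $\varepsilon$ the pairs $(\Gamma,\phi)$ with $\rho\le2\varepsilon$
form a compact set of admissible values. Uniformly on it, $\ell\to-\infty$ as the fixed effects
diverge, since the quadratic form $\|\mu\|^2$ is positive definite by (\ref{eq:norms}). So a maximizer
$\hhat$ exists with probability tending to one. As $\varepsilon$ is arbitrary, (\ref{eq:muG}) shows that
\begin{equation}
\|G(\hhat)\|=o_P(1).
\label{eq:Gsmall}
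\end{equation}

\subsection{Quadratic Approximation}

Substituting $y-\mu=Sy-(\mu+Gy)$ into the normal density gives the exact identity
\begin{equation}
\ell-\ell^0=\langle\xi,h\rangle+\half\{\tr G-\log\det(I+G)\}-\half(\mu+Gy)^T(I+G)^{-1}(\mu+Gy),
\label{eq:identity}
\end{equation}
where $\xi$ represents the linear functional $\langle\xi,h\rangle\equiv\mu^Ty+\half(y^TGy-\tr G)$.
For fixed $h$, (\ref{eq:gauss}) and (\ref{eq:norms}) give
$$
\log E\ee^{\langle\xi,h\rangle}=\half\mu^T(I-G)^{-1}\mu-\half\{\tr G+\log\det(I-G)\}\to\half|h|^2.
$$
Pointwise convergence of moment generating functions to that of a normal law implies convergence in
distribution (Curtiss, 1942, applied to each linear functional). Thus
\begin{equation}
\xi\convdist\big(Z_1,\ Z_2,\ (Z_3+Z_3^T)/\sqrt2,\ \sqrt2\,Z_4\big),
\label{eq:clt}
\end{equation}
where all entries of the vectors $Z_1,Z_2$, the square matrix $Z_3$ and the scalar $Z_4$ are independent
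$N(0,1)$.

When $\|G\|\le\half$, diagonalizing $G$ shows that the last two terms of (\ref{eq:identity}) equal
$$\tfrac14\|G\|_F^2\{1+O(\|G\|)\}-\half\|\mu+Gy\|^2\{1+O(\|G\|)\},$$
with absolute implied constants. For fixed $h$, the variable $\|\mu+Gy\|^2$ has mean
$\|\mu\|^2+\|G\|_F^2$ and variance $4\|G\mu\|^2+2\|G^2\|_F^2$, which tends to zero by (\ref{eq:norms}).
Both $\|G\|_F^2$ and $\|\mu+Gy\|^2$ are quadratic forms in $h$, whose dimension is fixed. By
polarization, their convergence for each $h$ is convergence of their coefficients. Hence there is a
$\delta_m=o_P(1)$, not depending on $h$, such that
\begin{equation}
\big|\ell-\ell^0-\langle\xi,h\rangle+\half|h|^2\big|\le(\delta_m+C\|G\|)\,|h|^2
\qquad\mbox{whenever }\|G\|\le\half.
\label{eq:quad}
\end{equation}

\subsection{Final Steps}

Since $\xi=O_P(1)$, the value $h=\xi$ is admissible with probability tending to one and
$\|G(\xi)\|=o_P(1)$. The likelihood at $\hhat$ is at least that at $\xi$, so (\ref{eq:Gsmall}) and
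(\ref{eq:quad}) give
$$\half|\hhat-\xi|^2\le o_P(1)\big(|\hhat|^2+|\xi|^2\big)\le o_P(1)\big(|\hhat-\xi|^2+|\xi|^2\big).$$
Hence $\hhat=\xi+o_P(1)$ has the limit (\ref{eq:clt}). Also
$\sqrt m(\widehat\Sigma-I)=\hhat_3+n^{-1/2}\hhat_4I=\hhat_3+o_P(1)$. Undo (\ref{eq:equiv}) and use
$\vech(M+M^T)=2D^+\vecof(M)$. The left-hand side of (\ref{eq:limit}) then converges in distribution to
$$
\Big((\Sigma^0)^{1/2}Z_1,\ \ (\phi^0\Lambda)^{1/2}Z_2,\ \
\sqrt2\,D^+\{(\Sigma^0)^{1/2}\otimes(\Sigma^0)^{1/2}\}\vecof(Z_3),\ \ \sqrt2\,\phi^0Z_4\Big),
$$
which is $N(0,\mathcal V)$.\qed

\section{Proof of Theorem \ref{thm:log}}\label{sec:proofTwo}

Here the integrals over the random effects need not have a closed form. We expand the likelihood
ratio of each group before taking its logarithm. The ratio is linear in the complete-data density, so
all bounds come from that explicit density.

\subsection{Notation}

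Let $V_i\equiv\beta_\rA+U_i$, which has density $g$, and let $\mathcal D_i$ be the observed data of
group $i$. Put
$$
\tau\equiv\big(\beta_\rA-\beta_\rA^0,\ \sqrt n(\beta_\rB-\beta_\rB^0),\ \vech(\Sigma-\Sigma^0),\
\sqrt n(\phi-\phi^0)\big),\qquad h\equiv\sqrt m\,\tau,\qquad\gamma\equiv(\beta_\rB,\phi).
$$
Let $f_i$ be the joint density of $(V_i,Y_i)$ given the predictors, and let $L_i(\tau)$ be the
likelihood ratio of $\tau$ against $0$ based on $\mathcal D_i$. Expectations are under $\theta^0$ unless
marked otherwise, and $\kappa$ denotes a positive constant that may change from line to line.

Write $l\equiv\log p(y;k(t),\phi)$, with subscripts for partial derivatives. The following properties
hold for all three families, for $\phi$ in a compact set. By Table \ref{tab:fam}, $l$ is bounded above
for fixed $y$, and each derivative of $l$ in $(t,\phi)$ is bounded in absolute value by
$C\ee^{C|t|}\{1+|y|+|c(y)|\}$. These bounds justify differentiating and integrating by parts under
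the integral over $v$. Each moment of $|Y|+|c(Y)|$ is at most $C\ee^{C|t|}$. For this, note that
$Y-t$ in the Gaussian case and $\ee^{-t}Y$ in the Gamma case have laws free of $t$. In the Inverse
Gaussian case, for positive integers $r$, $EY^r$ is a polynomial in $(\ee^t,\phi)$ and
$EY^{-r}=\ee^{-(2r+1)t}EY^{r+1}$. Lastly, given $t$, the score $(l_t,l_\phi)$ has mean zero, and its
covariance matrix and minus the expected Hessian of $l$ both equal
\begin{equation}
\diag\{w(t)/\phi,\ 2d'(\phi)/\phi+d''(\phi)\}.
\label{eq:unit}
\end{equation}
This follows from $l_t=k'(t)\{y-b'(k(t))\}/\phi$, $l_{t\phi}=-l_t/\phi$ and
$l_{\phi\phi}=-2(l_\phi+d')/\phi-d''$. Both entries are positive, as neither score is constant in $y$.

\subsection{Likelihood Ratio Expansion}

Fix a small closed cube $\mathcal Q$ centered at $\tau=0$. For $\tau\in\mathcal Q$, each
$\tau$-derivative of $\log f_i$ has all moments bounded under $\tau$, uniformly in $i$, $m$ and $\tau$.
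Indeed, the derivatives of $\log g$ are polynomials in $V_i$. A first derivative of the remaining part is
$n^{-1/2}$ times a sum of $n_i$ terms that are independent and centered given $V_i$, so the bound follows
on expanding even powers. Its higher derivatives are sums of $n_i$ terms with a factor of at most
$n^{-1}$. Consequently $\partial^af_i/f_i$ has bounded moments for each multi-index $a$, and
\begin{equation}
E|\partial^aL_i(\tau)|\le E\iint|\partial^af_i|\,dv\,dy=E_\tau|\partial^af_i/f_i|\le C.
\label{eq:Lone}
\end{equation}
For smooth $F$ on a cube in $\real^q$, the fundamental theorem of calculus, applied in one coordinate at
a time, gives
\begin{equation}
\sup_{\mathcal Q}|F|\le C\sum_{a\in\{0,1\}^q}\int_{\mathcal Q}|\partial^aF|.
\label{eq:sup}
\end{equation}
So $E\sup_{\mathcal Q}|\partial^aL_i|\le C$ for each $a$, and Taylor's theorem gives
\begin{equation}
|L_i(\tau)-1-\tau^Ts_i-\half\tau^TT_i\tau|\le M_i\|\tau\|^3\ \mbox{ on }\mathcal Q,\qquad EM_i\le C.
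\label{eq:taylor}
\end{equation}
Here $s_i=E(\nabla f_i/f_i\,|\,\mathcal D_i)$ and $T_i=E(\nabla^2f_i/f_i\,|\,\mathcal D_i)$ at $\tau=0$.
They have bounded moments by Jensen's inequality, and mean zero by differentiation of $EL_i(\tau)=1$.

It follows that $\max_i(\|s_i\|+\|T_i\|)=O_P(m^{1/10})$, $\sum_iT_i=O_P(m^{1/2})$ and
$\sum_i(\|T_i\|+M_i)=O_P(m)$. Put $x_i\equiv L_i(\tau)-1$ and $u_i\equiv\tau^Ts_i$. Uniformly over
$\|h\|\le\log m$, (\ref{eq:taylor}) yields
$$
\max_i(|x_i|+|u_i|)=O_P(m^{-2/5}\log m),\quad\sum_i(x_i-u_i)=o_P(1),\quad\sum_i|x_i-u_i|=O_P(\log^2m).
$$
Since $\log(1+x)=x-\half x^2+O(|x|^3)$, uniformly on the same set,
\begin{equation}
\ell-\ell^0=h^T\zeta-\half h^TJh+o_P(1),\qquad\zeta\equiv m^{-1/2}\sum_is_i,\quad J\equiv m^{-1}\sum_is_is_i^T.
\label{eq:lan}
\end{equation}

\subsection{A Within-Group Estimator}

Let $\Psi(v,\gamma)$ be the mean of $(X_{ij}Y_{ij},Y_{ij}^2)$ given $V_i=v$. With
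$t=v^TX_\rA+\beta_\rB^TX_\rB$ and $\nu(t)\equiv b'(k(t))$, its first block is $E\{\nu(t)X\}$. This is the
gradient of a function of $(v,\beta_\rB)$ with positive definite Hessian $E\{\nu'(t)XX^T\}$. The last
entry of $\Psi$ is affine in $\phi$ with positive slope. So $\Psi$ is a diffeomorphism onto an open set.
Define $(\Vt_i,\widetilde\gamma_i)$ by applying $\Psi^{-1}$ to the corresponding sample mean in group
$i$, and set it to zero if that mean is outside the range of $\Psi$.

Take any sequence of groups $i=i(m)$ and of parameters $\theta\to\theta^*\in\Theta$. Apply Lyapunov's
central limit theorem and the delta method given $V_i=v$, and integrate over $v$ using Scheff\'e's lemma.
Under $\theta$ we obtain
\begin{equation}
\Vt_i-V_i=O_P(n^{-1/2}),\qquad\Vt_i\convdist N(\beta_\rA^*,\Sigma^*),\qquad
\sqrt{n_i}(\widetilde\gamma_i-\gamma)\convdist Z^*,
\label{eq:within}
\end{equation}
where $Z^*$ is a mixture of centered normal vectors and so is symmetric about zero.

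\subsection{Identification of the Score}

Let $K(v)$ be $\Omega_{\rB\rA}\Omega_{\rA\rA}^{-1}$ evaluated at $\beta_\rA^0+U=v$. Since $X$ is bounded,
$K$ is smooth, and it and its first derivatives are $O(\ee^{C\|v\|})$. Define
$$
z_i(v)\equiv\Big(\nabla_{\beta_\rA}\log g(v),\ \ n^{-1/2}\sum_jl_t\,\{X_{\rB ij}-K(v)X_{\rA ij}\},\ \
\nabla_{\vech(\Sigma)}\log g(v),\ \ n^{-1/2}\sum_jl_\phi\Big),
$$
evaluated at $\theta^0$, $y=Y_{ij}$ and $t=v^TX_{\rA ij}+(\beta_\rB^0)^TX_{\rB ij}$. As above, $z_i(V_i)$
has bounded moments. We claim that
\begin{equation}
\max_iE\|s_i-z_i(V_i)\|^2\to0.
\label{eq:score}
\end{equation}
It suffices to argue along an arbitrary sequence $i=i(m)$.

Apart from the term in $K$, the vector $z_i(V_i)$ is $\nabla f_i/f_i$. Since $\sum_jl_tX_{\rA ij}$ is the
$v$-gradient of the log density of $Y_i$ given $V_i=v$ and the predictors, integration by parts gives
$$
E\Big\{K(V_i)\sum_jl_tX_{\rA ij}\,\Big|\,\mathcal D_i\Big\}
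=-E\Big\{\frac{\mathop{\rm div}(gK)}{g}(V_i)\,\Big|\,\mathcal D_i\Big\},
$$
with the divergence taken row by row. The right-hand side is bounded in $L^2$. Therefore
$s_i-E\{z_i(V_i)|\mathcal D_i\}$ is $O(n^{-1/2})$ in $L^2$.

Given $V_i=v$, the $v$-derivatives of the summands in $z_i$ have mean zero, by (\ref{eq:unit}) and
$\Omega_{\rB\rA}-K\Omega_{\rA\rA}=0$. So the first derivatives of $z_i$ at $v$ are $O_P(1)$, while its
second derivatives are $O_P(n^{1/2})$ uniformly near $v$. By (\ref{eq:within}),
$z_i(\Vt_i)-z_i(V_i)=o_P(1)$. Truncate the entries of $z_i(\Vt_i)$ at $\pm r$. The result is a function
of $\mathcal D_i$ whose $L^2$ distance from $z_i(V_i)$ is at most $C/r+o(1)$, by the fourth moment bound.
Conditional expectation is the best such approximation and $r$ is arbitrary, so (\ref{eq:score}) follows.

By (\ref{eq:unit}) and the information matrix of the normal distribution, $z_i(V_i)$ has covariance matrix
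$$
\diag\Big(\Sigma^{-1},\ \ \frac{n_i}{n}(\phi\Lambda)^{-1},\ \ \half D^T(\Sigma^{-1}\otimes\Sigma^{-1})D,\ \
\frac{n_i}{n}\{2d'(\phi)/\phi+d''(\phi)\}\Big)
$$
at $\theta^0$. These matrices are uniformly positive definite. Their average is $\mathcal V^{-1}$, because
$\{D^T(\Sigma^{-1}\otimes\Sigma^{-1})D\}^{-1}=D^+(\Sigma\otimes\Sigma)D^{+T}$ (Magnus \& Neudecker, 1999,
Chapter 3, Theorem 13). So (\ref{eq:score}), Lyapunov's theorem and Chebyshev's inequality give
\begin{equation}
\zeta\convdist N(0,\mathcal V^{-1})\qquad\mbox{and}\qquad J=\mathcal V^{-1}+o_P(1).
\label{eq:cltTwo}
\end{equation}

\subsection{Localization and Final Steps}

We first show that, for all large $m$, all $i$ and all $\theta\in\Theta$,
\begin{equation}
E|L_i(\tau)-1|\ge\kappa\min(1,\|\tau\|).
\label{eq:tv}
\end{equation}
H\"older's inequality gives $E|u_i|\ge(Eu_i^2)^{3/2}(Eu_i^4)^{-1/2}\ge\kappa\|\tau\|$. So
(\ref{eq:taylor}) implies (\ref{eq:tv}) for $\|\tau\|$ below some fixed $\varepsilon>0$. If
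(\ref{eq:tv}) failed elsewhere, there would be a sequence with $m\to\infty$, $\theta\to\theta^*$ and
$\|\tau\|\ge\varepsilon$ along which the total variation distance between the laws of $\mathcal D_i$
under $\theta$ and $\theta^0$ tends to zero. By (\ref{eq:within}), this forces
$(\beta_\rA^*,\Sigma^*)=(\beta_\rA^0,\Sigma^0)$. It also forces both
$\sqrt{n_i}(\widetilde\gamma_i-\gamma)$ and $\sqrt{n_i}(\widetilde\gamma_i-\gamma^0)$ to have limits under
$\theta$ that are symmetric about zero. Their nonrandom difference is then bounded, and it tends to zero
because a distribution has at most one center of symmetry. Thus $\tau\to0$, a contradiction.

By the Cauchy--Schwarz inequality, $(E|L_i-1|)^2\le8(1-EL_i^{1/2})$. Multiplying over the groups,
$$E\ee^{(\ell-\ell^0)/2}\le\exp(-\kappa\log^2m)\quad\mbox{on}\quad
\Theta_m\equiv\{\theta\in\Theta:\|h\|\ge\log m\}.$$
Cover $\Theta$ by finitely many closed cubes inside the parameter space. The complete-data log density of
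the whole sample has $m+N$ terms, each having $\theta$-derivatives with bounded moments. So the argument
of (\ref{eq:Lone}) and (\ref{eq:sup}) gives $E\sup\|\nabla_\theta\ee^{\ell-\ell^0}\|\le N^{C'}$ on these
cubes, for a constant $C'$. Divide them into at most $N^C$ subcubes of diameter at most $N^{-C'-2}$, and
choose a point of $\Theta_m$ in each subcube that meets $\Theta_m$. Recall that $N\le m^2$. By Markov's
inequality, with probability tending to one, $\ee^{\ell-\ell^0}<\half$ at all chosen points and the
gradient has norm at most $N^{C'+1}$. Then $\ell<\ell^0$ throughout $\Theta_m$.

Hence $\|\hhat\|\le\log m$ with probability tending to one. Comparing (\ref{eq:lan}) at $\hhat$ and at
$J^{-1}\zeta$ gives $\hhat=J^{-1}\zeta+o_P(1)$, and (\ref{eq:cltTwo}) yields
$\hhat\convdist N(0,\mathcal V)$.\qed

\end{document}
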